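\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{M^{\star}}
\newcommand{\Ml}[1]{\mathcal{M}_{\le #1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{On the Oracle Complexity of Optimization with Low-Rank Matrices:\\ a Sharp Threshold for Restricted Positive Definiteness}
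\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well conditioned a smooth function must be on low-rank matrices for a stationary point of rank $k$ to be computable without a good initial guess. The function need not be quadratic or convex. We assume only that its Hessians have the restricted positive definiteness (RPD) property of order $\tau k$ with constant $\beta$. For every $\tau\ge 3$ and large $k$, we prove that the threshold is exactly $\beta_\tau=\sqrt{1-1/\tau}$. Below it, a deterministic algorithm halves the error with a polylogarithmic number of gradients, all evaluated at low-rank matrices. Above it, every randomized algorithm needs $\exp(\Omega(k^2))$ queries, even if it receives derivatives of all orders. The lower bound is unconditional, holds for all $\tau\ge2$, and extends to stable recovery with convex functions. Thus the constant that is known to limit nuclear norm minimization for least squares limits all algorithms for general functions. At order $2k$ we place the threshold between $3/5$ and $1/\sqrt2$, strictly above the value $1/2$ at which spurious local minima appear.
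\end{abstract}

\noindent\textbf{Keywords:} low-rank matrices, restricted positive definiteness, oracle complexity, nonconvex optimization, matrix recovery

\section{Introduction}\label{sec:intro}

Many estimation tasks ask for a matrix $\M$ of small rank $k$ at which the gradient of a loss function $f$ vanishes, or nearly vanishes. Two families of methods are in common use. The first replaces the rank by the nuclear norm \cite{RFP}. The second descends on a set of low-rank matrices, often through a factorization and with a preconditioned metric \cite{MAS,TMC}. Guarantees for both are expressed through a constant $\beta\in[0,1)$ that measures the distance from the Hessian of $f$ to the identity on matrices of rank at most $\tau k$.

Locally, the size of $\beta$ hardly matters. For quadratic $f$ and $\tau=2$, Dong, Gao, Huang and Gallivan \cite{DGHG} obtain linear convergence of preconditioned Riemannian gradient descent for \emph{every} $\beta<1$, provided that the initial error is a small multiple of $\sigma_k(\M)$. They note that their asymptotic argument covers more general functions, and they leave the initial point to methods such as spectral initialization.

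Globally, the size of $\beta$ is decisive; see Table~\ref{tab}. For least squares, Cai and Zhang \cite{CZ} proved that nuclear norm minimization succeeds when
\begin{equation}\label{eq:bt}
\beta<\beta_\tau:=\sqrt{1-1/\tau},
\end{equation}
and that this method can fail above $\beta_\tau$. The counterexample for $\tau=2$ is due to Davies and Gribonval \cite{DG}; see \cite{Z26} for penalized problems. For factorized positive semidefinite sensing with search rank $(\tau-1)k$, Zhang \cite{Z21} excluded spurious local minima when $\beta<1/(1+(\tau-1)^{-1/2})$, and showed that the value $1/2$ is sharp at $\tau=2$; see also \cite{MZ}. General losses are treated in \cite{ZLTW,HLB,ZBL}. In particular, \cite{ZBL} excludes spurious second-order points for $\beta\le1/3$ at order $2k$ and exhibits one at $\beta=1/2$. Thresholding methods tolerate a large restricted condition number at the price of a larger rank \cite{JTK,AS}. For sparse least squares, a price of this kind is necessary under a small-set expansion hypothesis \cite{LMW}.

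\begin{table}[htbp]
\centering
\caption{Bounds on the RPD constant of order $\tau k$, for large $k$.}\label{tab}
\begin{tabular}{l|c|ccc|c}
\hline
 & Loss & $\tau=2$ & $\tau=3$ & $\tau=4$ & Reference\\ \hline
No spurious minima below & least squares & $0.5$ & $0.586$ & $0.634$ & \cite{Z21}\\
Nuclear norm succeeds below & least squares & $0.707$ & $0.816$ & $0.866$ & \cite{CZ}\\
Few gradients suffice below & general & $0.6$ & $0.816$ & $0.866$ & Theorem~\ref{thm:upper}\\
Every algorithm fails above & general & $0.707$ & $0.816$ & $0.866$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\end{table}

Each of the sharp constants just mentioned describes one method or one formulation. Here we ask for which $\beta$ a neighborhood of $\M$ can be reached by \emph{any} method. For general $f$, neither family answers this question. Descent can stop at a spurious minimum, and the nuclear norm relaxation of a nonconvex loss is still a nonconvex problem.

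\subsection{Contributions}

First, we give an algorithm that converges linearly, without an initial guess, whenever $\tau\ge3$ and $\beta<\beta_\tau$ (Theorem~\ref{thm:upper}). It uses only gradients at matrices of rank at most $(\tau-1)k$. Their number is polylogarithmic in the dimension and does not depend on the condition number of $\M$. At order $2k$, the algorithm works for $\beta<3/5$.

Second, we show that for $\beta>\beta_\tau$ no algorithm attains relative error $2/3$ with fewer than $\exp(\Omega(k^2))$ queries (Theorem~\ref{thm:lower}). No hypothesis from complexity theory is involved.

Together, these results determine the threshold for every $\tau\ge3$ (Corollary~\ref{cor}). They do not determine it for $2\le\tau<3$. The algorithm has very large constants and is not intended for practical use.

\subsection{Preliminaries}

Let $\Ml{r}$ be the set of real $m\times n$ matrices of rank at most $r$. The Frobenius, spectral and nuclear norms are $\fro{\cdot}$, $\|\cdot\|_2$ and $\|\cdot\|_*$. We also use
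\[
\|X\|_{(r)}:=\Big(\sum_{i\le r}\sigma_i(X)^2\Big)^{1/2}=\max\{\ip{X}{Z}:Z\in\Ml{r},\ \fro{Z}\le1\}.
\]
The column space of $X$ is $\col X$. Projectors are orthogonal, and $P_A$ is the projector onto a subspace $A$. Scalar functions act on symmetric matrices through the eigenvalues; for instance, $B=B_+-B_-$ with $B_\pm\succeq0$. We put $0/0=0$. Throughout, $\tau\ge2$ is a fixed rational number and $k\ge1$ is an integer such that $\tau k$ is an integer.

\paragraph{The RPD property.}
For quadratic functions, the following is the property used in \cite{UV,DGHG}. For general functions, it is the restricted isometry property of \cite{ZBL}.

\begin{definition}
A $C^2$ function $f:\R^{m\times n}\to\R$ has the \emph{$(\beta,r)$-RPD property} if
\[
(1-\beta)\fro{Z}^2\le\ip{Z}{\nabla^2f(X)[Z]}\le(1+\beta)\fro{Z}^2\qquad\text{for all }X,Z\in\Ml{r}.
\]
\end{definition}

If $r\ge2k$ and $\beta<1$, a matrix $\M\in\Ml{k}$ with $\nabla f(\M)=0$ is the unique minimizer of $f$ on $\Ml{k}$. In noisy problems, $\|\nabla f(\M)\|_{(r)}$ plays the role of the noise level.

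\paragraph{Oracles.}
An algorithm knows $(m,n,k,\tau,\beta)$ and a bound on $\fro{\M}$, and it learns about $f$ by querying points. An oracle is \emph{local} if its answer at $X$ is the same for any two functions that agree near $X$. For example, it may return the value of $f$ and all its derivatives.

\subsection{Organization}

Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:cuts} shows that each of its queries makes progress. Section~\ref{sec:main} contains the upper and lower bounds, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{An algorithm on a convex lift of \texorpdfstring{$\Ml{k}$}{the low-rank matrices}}\label{sec:alg}

The algorithm requires $0\le\beta<\bar\beta$, where $\bar\beta:=\beta_\tau$ if $\tau\ge3$ and $\bar\beta:=3/5$ if $\tau<3$. Its parameters are
\begin{equation}\label{eq:par}
c=1-\bar\beta^2,\qquad \theta=\frac{1-\beta}{20},\qquad \eta=\frac{(\bar\beta^2-\beta^2)\theta^2}{1000},\qquad \Lambda=\frac{400}{\eta k},\qquad \ell=2+\ln m .
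\end{equation}
Thus $c=1/\tau$ or $c=16/25$. We describe one stage, scaled so that it reduces the error from $1$ to $1/2$.

\subsection{The lifted set and the choice of a query}

Consider the triples $x=(Q,S,w)$, with $Q$ a symmetric $m\times m$ matrix and $S\in\R^{m\times n}$, in
\[
\K=\{(Q,S,w):\ 0\preceq Q\preceq I,\ \ \tr Q\le k,\ \ \col S\subset\col Q,\ \ \tr(S\T Q^\dagger S)\le w\}.
\]
This is the matrix perspective relaxation of the rank constraint; see \cite{BCP}. It is closed and convex, because the last two conditions say that $\left(\begin{smallmatrix}Q&S\\S\T&W\end{smallmatrix}\right)\succeq0$ for some $W$ with $\tr W\le w$. It contains the lift
\[
x^\star=(\Pi,\M,\fro{\M}^2),\qquad \Pi=P_{\col\M},
\]
of any $\M\in\Ml{k}$. One may regard a point of $\K$ as the mean of $x^\star$ under a prior distribution.

Fix $x\in\K$ and write $Q=\sum_{i=1}^m\rho_iu_iu_i\T$ in an orthonormal basis. The query will be the projection of $S$ onto some of the $u_i$. Each selected direction uses one unit of rank. Each remaining direction is charged a fraction $b(\rho_i)$ of a unit, in return for a weight $\chi(\rho_i)$ in Lemma~\ref{lem:lin} below. Here $\chi(\rho)=\rho+d(\rho)\le1$, and
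\[
\begin{array}{lll}
b(\rho)=\min\{(\tau-1)\rho,\ (1-\rho)^2\},\quad & d(\rho)=b(\rho), & \text{if }\tau\ge3,\\[2pt]
b(\rho)=\min\{\rho,\ \tfrac14\}, & d(\rho)=\min\{\rho,\ \tfrac14,\ (1-\rho)^2\},\quad & \text{if }\tau<3.
\end{array}
\]

\begin{lemma}\label{lem:query}
There is an index set $\I$ with $|\I|\le(\tau-1)k$ such that $Y:=\sum_{i\in\I}u_iu_i\T S$ and $j:=\sum_{i\notin\I}b(\rho_i)$ satisfy
\begin{equation}\label{eq:query}
|\I|+j\le(\tau-1)k+1,\qquad \sum_{i\notin\I}\frac{\|S\T u_i\|^2}{\chi(\rho_i)}\le c\,(w-\fro{Y}^2).
\end{equation}
If $\tau\ge3$, then moreover $\rho_i\le1/2$ for all $i\notin\I$.
\end{lemma}

\subsection{The two cuts}

Let $L$ be the span of the $u_i$ with $i\notin\I$, and let $Q_L$ be the restriction of $Q$ to $L$. The next lemma bounds a quadratic function of an unknown projector from below by an affine function.

\begin{lemma}\label{lem:lin}
Let $\Gamma$ be a symmetric operator on $L$ with $0\preceq\Gamma\preceq\Lambda I$. There are symmetric operators $\Psi$ and $G$ on $L$ with
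\[
0\preceq\Psi\preceq I,\qquad \ip{\Psi}{I-Q_L}\le j,\qquad \|G\|_2\le8\Lambda,
\]
such that every projector $P$ on $L$ satisfies
\begin{equation}\label{eq:lin}
\ip{P+(I-P)\Psi(I-P)}{\Gamma}\ \ge\ \ip{\chi(Q_L)}{\Gamma}+\ip{G}{P-Q_L}.
\end{equation}
\end{lemma}

After querying $g=-\nabla f(Y)$, we apply Lemma~\ref{lem:lin} to $\Gamma=\min(P_Lgg\T P_L,\Lambda)$, and extend $\Psi$ and $G$ by zero on $L^\perp$. For $x'=(Q',S',w')$, define the affine function
\[
h(x')=\sum_{i\notin\I}\chi(\rho_i)\|g\T u_i\|^2+\ip{G}{Q'-Q}-2\ip{g}{S'-Y}+c\,\big(w'-2\ip{S'}{Y}+\fro{Y}^2\big).
\]
The two cuts at $x$ are the half-spaces
\[
\mathcal H_1=\{x':h(x')\le-500\eta\},\qquad \mathcal H_2=\{x':\ip{\Psi}{Q-Q'}\ge\eta^2k\}.
\]

Let $X_0$ be the current estimate of $\M$, and put
\[
\delta(x)=w-2\ip{S}{X_0}+\fro{X_0}^2,\qquad \K_0=\{x\in\K:\delta(x)\le1\}.
\]
Note that $\delta(x^\star)=\fro{\M-X_0}^2$. Let $\|\cdot\|_s$ be the Schatten norm with exponent $s=\ell/(\ell-1)$. As in mirror descent \cite{NY}, we measure progress by a strongly convex potential:
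\[
J(x)=\frac{\|Q\|_s^2}{k^2}+\frac{\|S-X_0\|_s^2}{k}+\frac{\fro{Q}^2}{k}+\fro{S-X_0}^2+\delta(x)^2 .
\]
Algorithm~\ref{alg} does not know which cut contains $x^\star$, so it explores both. On each branch it allows at most $T_1=800(\tau+4)\ell/\eta^4$ cuts of the first kind and $T_2=4\tau(\tau+4)/\eta^4$ of the second.

\begin{algorithm}[htbp]
\caption{One stage of the branching cutting-plane method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X_0\in\Ml{(\tau-1)k}$; a list that contains only $(\K_0,0,0)$.
\WHILE{the list is not empty}
\STATE Remove an entry $(\mathcal C,t_1,t_2)$ from the list.
\IF{$\mathcal C\neq\emptyset$, $t_1\le T_1$ and $t_2\le T_2$}
\STATE Compute $x=\arg\min_{\mathcal C}J$ and the matrix $Y$ of Lemma~\ref{lem:query}.
\STATE Query $\nabla f(Y)$ and form the cuts $\mathcal H_1$ and $\mathcal H_2$ at $x$.
\STATE Add $(\mathcal C\cap\mathcal H_1,t_1+1,t_2)$ and $(\mathcal C\cap\mathcal H_2,t_1,t_2+1)$ to the list.
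\ENDIF
\ENDWHILE
\RETURN a queried matrix $Y$ with the smallest $\|\nabla f(Y)\|_{(r)}$.
\end{algorithmic}
\end{algorithm}

\section{Main results about the cuts}\label{sec:cuts}

The RPD property enters the analysis only through the following lemma.

\begin{lemma}\label{lem:rpd}
Let $f$ have the $(\beta,r)$-RPD property with $r\ge\tau k$ and $\beta<1$. Let $\M\in\Ml{k}$ and $Y\in\Ml{(\tau-1)k}$. Put $Z=\M-Y$, $g=-\nabla f(Y)$ and $\varepsilon=\|\nabla f(\M)\|_{(r)}$. Then
\begin{equation}\label{eq:gnorm}
(1-\beta)\fro{Z}-\varepsilon\le\|g\|_{(r)}\le6\fro{Z}+\varepsilon .
\end{equation}
If $r\le r'\le2r$, and $A\subset\R^m$ is a subspace of dimension at most $r'$ that contains $\col Z$, then
\begin{equation}\label{eq:basic}
\fro{P_Ag-Z}\le\Big(1+2\,\frac{r'-r}{r-1}\Big)\beta\fro{Z}+\sqrt2\,\varepsilon .
\end{equation}
\end{lemma}

\begin{remark}
Inequality \eqref{eq:basic} explains the constant $\beta_\tau$. Let $\M$ be a projector of rank $k$, let $\varepsilon=0$, and suppose that the answer at $Y=0$ is $g=\gamma I$, which reveals nothing about $\M$. With $\dim A=r=\tau k$, we get $(1-\gamma)^2+(\tau-1)\gamma^2\le\beta^2$. This forces $\beta\ge\beta_\tau$. The work lies in keeping the same constant once $\M$ is partly known, when $\Pi$, $Q$ and $gg\T$ need not commute.
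\end{remark}

Our standing assumptions for one stage are the following.
\begin{itemize}
\item[(A1)] The function $f$ has the $(\beta,r)$-RPD property with $\beta<\bar\beta$. Either $r=\tau k+1$, or $r=\tau k$ and $k\ge1/\eta$.
\item[(A2)] The matrices $\M\in\Ml{k}$ and $X_0\in\Ml{(\tau-1)k}$ satisfy $\fro{\M-X_0}\le1$ and $\|\nabla f(\M)\|_{(r)}\le\eta$.
\end{itemize}

\begin{proposition}\label{prop:sep}
Assume (A1)--(A2). Let $x\in\K_0$, and construct $Y$, $g$, $h$, $\mathcal H_1$ and $\mathcal H_2$ as in Section~\ref{sec:alg}.
\begin{itemize}
\item[(i)] We have $\fro{Y-X_0}\le2$, $\|g\|_{(r)}\le20$ and $h(x)\ge0$.
\item[(ii)] If $\fro{Y-\M}\ge\theta$, then $x^\star\in\mathcal H_1\cup\mathcal H_2$.
\end{itemize}
\end{proposition}

Both cuts exclude $x$, and hence raise the potential. The second does so by an amount independent of the dimension, which is why few branches are needed.

\begin{lemma}\label{lem:pot}
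Assume (A1)--(A2). Then $J(x^\star)\le\tau+4$. If $x$ minimizes $J$ on a convex set $\mathcal C\subset\K_0$, and $\mathcal H_1$, $\mathcal H_2$ are the cuts at $x$, then
\[
J\ge J(x)+\frac{\eta^4}{800\,\ell}\quad\text{on }\mathcal C\cap\mathcal H_1,\qquad J\ge J(x)+\frac{\eta^4}{4\tau}\quad\text{on }\mathcal C\cap\mathcal H_2 .
\]
\end{lemma}

\section{Oracle complexity of low-rank matrix recovery}\label{sec:main}

\subsection{Global convergence below the threshold}

\begin{lemma}\label{lem:stage}
Under (A1)--(A2), Algorithm~\ref{alg} makes at most $(T_1+2)^{T_2+1}$ queries and returns $Y\in\Ml{(\tau-1)k}$ with $\fro{Y-\M}\le1/2$.
\end{lemma}

Repeating the stage gives linear convergence.

\begin{theorem}\label{thm:upper}
Let $\tau\ge3$ and $0\le\beta<\sqrt{1-1/\tau}$, or let $2\le\tau<3$ and $0\le\beta<3/5$. There are a constant $C=C(\tau,\beta)$ and a deterministic algorithm with the following property.

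Let $f$ have the $(\beta,r)$-RPD property, where either $r=\tau k$ and $k\ge C$, or $r=\tau k+1$ and $k$ is arbitrary. Let $0<\epsilon\le R$ be given, and suppose that $\M\in\Ml{k}$ satisfies $\fro{\M}\le R$ and $\|\nabla f(\M)\|_{(r)}\le\epsilon/C$. Then the algorithm returns $X\in\Ml{k}$ with $\fro{X-\M}\le\epsilon$ after at most
\[
(2+\ln m)^{C}\,\lceil\log_2(2R/\epsilon)\rceil
\]
evaluations of $\nabla f$, all at matrices of rank at most $(\tau-1)k$.
\end{theorem}

\subsection{A lower bound above the threshold}

\begin{theorem}\label{thm:lower}
Let $\tau\ge2$, $\beta_\tau<\beta<1$ and $\varepsilon_0>0$. There is $c_1>0$ such that the following holds for all sufficiently large $k$, with $m=n=\lceil\tau(1+\beta_\tau)k\rceil$.

Take any randomized algorithm that makes at most $e^{c_1k^2}$ queries to a local oracle, at matrices of arbitrary rank, and returns a matrix $X$. Then there are a $C^\infty$ function $f$ with the $(\beta,\tau k+1)$-RPD property and a matrix $\M$ of rank $k$, with $\nabla f(\M)=0$ and $1\le\fro{\M}\le\sqrt2$, such that
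\[
\mathbb P\big(\fro{X-\M}\le\tfrac23\fro{\M}\big)\le e^{-c_1k^2}.
\]
The same holds with a convex $f$ if the condition $\nabla f(\M)=0$ is replaced by $\fro{\nabla f(\M)}\le\varepsilon_0$.
\end{theorem}

The hard functions combine two known devices: the extremal null vector of \cite{DG,CZ}, and the hiding of a direction by a random rotation \cite{NY,CDHS}. Their solutions have $k$ equal nonzero singular values, so the difficulty is unrelated to the conditioning of $\M$.

\begin{coro}\label{cor}
Let $\tau\ge3$. Consider the recovery of a stationary point $\M\in\Ml{k}$, with $\fro{\M}\le R$, of a $(\beta,\tau k)$-RPD function to accuracy $R/4$, for large $k$. If $\beta<\beta_\tau$, a polylogarithmic number of gradients suffices. If $\beta>\beta_\tau$, then $\exp(\Omega(k^2))$ queries are necessary, already for $m=n=O(k)$. In terms of the restricted condition number $(1+\beta)/(1-\beta)$, the threshold is $(\sqrt\tau+\sqrt{\tau-1})^2$.
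\end{coro}

This follows at once from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\paragraph{Discussion.}
Theorem~\ref{thm:lower} shows that a local result valid for all $\beta<1$, such as that of \cite{DGHG}, has no global counterpart for general functions. For $\beta>1/\sqrt2$ at order $2k$, no initialization of subexponential query cost is guaranteed to come within distance $\sigma_k(\M)$ of $\M$. Non-quadratic functions are essential here, since $mn+1$ gradients determine a quadratic function up to a constant.

When $f$ is convex and its Hessians satisfy the RPD inequalities at matrices of every rank, the argument of \cite{CZ} can be applied to an averaged Hessian. Theorem~\ref{thm:upper} needs neither assumption. Compared with \cite{JTK,AS}, it requires $\M$ to be nearly stationary, and in return it attains the exact constant.

Between two queries, Algorithm~\ref{alg} solves one convex program with semidefinite constraints, one linear program, and a one-dimensional search that involves eigenvalue decompositions. We count queries only and do not analyze the bit complexity of these steps.

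\section{Conclusion}\label{sec:concl}

For $\tau\ge3$, the value $\sqrt{1-1/\tau}$ separates polylogarithmic from exponential query complexity in low-rank recovery with general smooth losses. Two questions remain open. One is whether the threshold at order $2k$ equals $1/\sqrt2$. The other is whether a method as simple as Riemannian gradient descent can reach the threshold.

\appendix

\section{Proofs in Section~\ref{sec:alg}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:query}]
Let $a=\tau-1$ if $\tau\ge3$, and $a=1$ otherwise. For $\rho\in[0,1]$, write $b$, $d$, $\chi$ for the values at $\rho$. Since $b\le a\rho$ and $b<1$, the number
\[
p=p(\rho)=\min\Big\{1,\frac{a\rho-b}{1-b}\Big\}
\]
lies in $[0,1]$. We claim that
\begin{equation}\label{eq:mix}
p+(1-p)b\le a\rho,\qquad p\,c\rho+(1-p)\frac{\rho}{\chi}\le c .
\end{equation}
The first inequality follows from the definition of $p$. The second is clear if $p=1$. If $p=0$, then $d=b=a\rho$, so $\rho/\chi\le1/(1+a)\le c$. If $0<p<1$, it is equivalent to
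\begin{equation}\label{eq:window}
(1-a\rho)\Big(\frac\rho\chi-c\Big)\le c\,(1-\rho)(a\rho-b).
\end{equation}

Suppose that $\tau\ge3$. Then $b=(1-\rho)^2$, $\chi=1-\rho+\rho^2$, $a\rho-b=\tau\rho-\chi>0$ and $\rho/\chi-c=c(\tau\rho-\chi)/\chi$. Hence \eqref{eq:window} follows from
\[
(1-\rho)\chi-(1-a\rho)=\rho\,\big(a-1-(1-\rho)^2\big)\ge0 .
\]
Suppose that $\tau<3$. Then $b=1/4<\rho<1$, and \eqref{eq:window} reads $4\chi(4\rho+3)-25\rho\ge0$. The left-hand side equals $16\rho^2-9\rho+3$ for $\rho\le1/2$, and $(4\rho-3)^2(\rho+\frac54)+\frac34$ for $\rho\ge1/2$. Both are positive. This proves \eqref{eq:mix}.

Put $e_i=\|S\T u_i\|^2/\rho_i$, so that $\sum_ie_i\le w$. Consider the linear program
\[
\min_y\ \sum_ie_i\Big(y_i\,c\rho_i+(1-y_i)\frac{\rho_i}{\chi(\rho_i)}\Big)\quad\text{subject to}\quad\sum_i\big(y_i+(1-y_i)b(\rho_i)\big)\le(\tau-1)k,
\]
over $y\in[0,1]^m$, with $y_i$ fixed to $1$ whenever $p(\rho_i)=1$. By \eqref{eq:mix} and $\tr Q\le k$, the point $y_i=p(\rho_i)$ is feasible and has value at most $cw$. There is only one constraint besides the box, so an optimal vertex has at most one fractional entry.

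Round this entry up, and let $\I$ be the set of entries equal to $1$. The objective does not increase, because $c\le1$ and $\chi\le1$. The left-hand side of the constraint increases by at most $1$. Since $\fro{Y}^2=\sum_{i\in\I}\rho_ie_i$, we obtain \eqref{eq:query}. Also $|\I|=\lceil\sum_iy_i\rceil\le(\tau-1)k$, as $(\tau-1)k$ is an integer. Finally, $i\notin\I$ implies $p(\rho_i)<1$, that is, $\rho_i<1/a$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lin}]
All operators act on $L$. Write $Q$ for $Q_L$, and $\bar Q=I-Q$.

\emph{Choice of $\Psi$.} For $\lambda\in[0,\Lambda]$, let $\mathcal S(\lambda)$ be the convex set of maximizers of $\ip{\Psi}{\bar Q(\Gamma-\lambda I)\bar Q}$ over $0\preceq\Psi\preceq I$. Then $I\in\mathcal S(0)$ and $0\in\mathcal S(\Lambda)$. If $\tr\bar Q\le j$, take $\lambda=0$ and $\Psi=I$.

Otherwise, consider the set of $\lambda$ for which some $\Psi\in\mathcal S(\lambda)$ has $\ip{\Psi}{\bar Q}\ge j$, and the set for which some $\Psi\in\mathcal S(\lambda)$ has $\ip{\Psi}{\bar Q}\le j$. These two sets are closed and nonempty, and they cover $[0,\Lambda]$. Hence they have a common point $\lambda$, and a convex combination gives $\Psi\in\mathcal S(\lambda)$ with $\ip{\Psi}{\bar Q}=j$. In both cases, with $B=\Gamma-\lambda I$,
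\[
\ip{\Psi}{\bar Q}\le j,\qquad\lambda\ip{\Psi}{\bar Q}=\lambda j,\qquad\ip{\Psi}{\bar QB\bar Q}=\tr(\bar QB\bar Q)_+,\qquad\|B\|_2\le\Lambda .
\]

\emph{Linearization.} Let $N\succeq0$ satisfy $B\succeq-N$ and $\|N\|_2\le4\Lambda$; it is chosen below. For a projector $P$, put $\Delta=P-Q$. Then $I-P=\bar Q-\Delta$, and $P^2=P$ gives $\Delta^2=Q\bar Q+\Delta-Q\Delta-\Delta Q$. We have
\begin{gather*}
\ip{(I-P)\Psi(I-P)}{\Gamma}=\lambda\ip{\Psi}{\bar Q-\Delta}+\ip{(\bar Q-\Delta)\Psi(\bar Q-\Delta)}{B},\\
\ip{\Delta\Psi\Delta}{B}\ge-\ip{\Delta\Psi\Delta}{N}\ge-\ip{\Delta^2}{N}.
\end{gather*}
Therefore the left-hand side of \eqref{eq:lin} is at least $\ip{Q}{\Gamma}+\kappa+\ip{G}{\Delta}$, where
\begin{align*}
\kappa&=\lambda j+\tr(\bar QB\bar Q)_+-\ip{Q\bar Q}{N},\\
G&=\Gamma-\lambda\Psi-B\bar Q\Psi-\Psi\bar QB-\tfrac12\big((I-2Q)N+N(I-2Q)\big).
\end{align*}
Clearly $\|G\|_2\le8\Lambda$. It remains to choose $N$ so that $\kappa\ge\ip{d(Q)}{\Gamma}$. Recall that $j=\tr b(Q)$.

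\emph{Case $\tau\ge3$.} Here $\bar Q\succeq\frac12I$ and $Q\bar Q\preceq d(Q)\preceq\bar Q^2$. Let $N^\pm=\bar Q^{-1}(\bar QB\bar Q)_\pm\bar Q^{-1}$ and $N=N^-$. Then $B=N^+-N^-$ and $\|N\|_2\le4\Lambda$. Since $b=d$,
\[
\kappa=\lambda\tr d(Q)+\ip{\bar Q^2}{N^+}-\ip{Q\bar Q}{N^-}\ge\lambda\tr d(Q)+\ip{d(Q)}{B}=\ip{d(Q)}{\Gamma}.
\]

\emph{Case $\tau<3$.} Let $\Gamma_\lambda=\min(\Gamma,\lambda)$, $N=B_-=\lambda I-\Gamma_\lambda$ and $\Theta=\min(2\bar Q,1)$. We have $\Theta=2D\bar Q$ for some $0\preceq D\preceq I$ that commutes with $\bar Q$, and $\tr(DXD)_+\le\tr X_+$ for every symmetric $X$. Thus
\[
4\tr(\bar QB\bar Q)_+\ge\tr(\Theta B\Theta)_+\ge\tr(\Theta\Gamma\Theta-\lambda I)_+=\ip{\Theta^2}{\Gamma}-\tr\min(\Theta\Gamma\Theta,\lambda)\ge\ip{\Theta^2}{\Gamma}-\tr\Gamma_\lambda .
\]
The last step holds because $\Theta\Gamma\Theta$ has the same eigenvalues as $\Gamma^{1/2}\Theta^2\Gamma^{1/2}\preceq\Gamma$. Next, $Q\bar Q\preceq b(Q)$ gives $\lambda j-\ip{Q\bar Q}{N}\ge\ip{b(Q)}{\Gamma_\lambda}$. Using $b(Q)\preceq\frac14I$ and $\Gamma_\lambda\preceq\Gamma$, we conclude that
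\[
\kappa\ge\tfrac14\ip{\Theta^2}{\Gamma}-\ip{\tfrac14I-b(Q)}{\Gamma_\lambda}\ge\ip{\tfrac14\Theta^2-\tfrac14I+b(Q)}{\Gamma}=\ip{d(Q)}{\Gamma}.\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:cuts}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rpd}]
The segment from $\M$ to $Y$ lies in $\Ml{r}$. Let $E$ be the average of $\nabla^2f$ over this segment, minus the identity. Then $E$ is self-adjoint, $|\ip{W}{EW}|\le\beta\fro{W}^2$ on $\Ml{r}$, and
\begin{equation}\label{eq:gE}
g=Z+EZ-\nabla f(\M).
\end{equation}

We extend the bound on $E$ by a standard averaging argument. Write $W\in\Ml{r'}$ as a sum of $r'$ mutually orthogonal matrices $W_i$ of rank at most one. Let $W_T$ be the sum over a uniformly random set $T$ of $r$ indices. With $p_1=r/r'$ and $p_2=p_1(r-1)/(r'-1)$,
\[
\mathbb E\ip{W_T}{EW_T}=p_2\ip{W}{EW}+(p_1-p_2)\sum_i\ip{W_i}{EW_i},\qquad\mathbb E\fro{W_T}^2=p_1\fro{W}^2 .
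\]
Consequently,
\begin{equation}\label{eq:infl}
|\ip{W}{EW}|\le\frac{2p_1-p_2}{p_2}\,\beta\fro{W}^2=\Big(1+2\,\frac{r'-r}{r-1}\Big)\beta\fro{W}^2\qquad\text{on }\Ml{r'} .
\end{equation}

The matrices with columns in $A$ form a linear subspace of $\Ml{r'}$ that contains $Z$. So \eqref{eq:infl} bounds the norm of the compression of $E$ to this subspace. Together with \eqref{eq:gE} and $\|\nabla f(\M)\|_{(2r)}\le\sqrt2\,\varepsilon$, this gives \eqref{eq:basic}.

For $r'=2r$, the factor in \eqref{eq:infl} is at most $5$. By polarization, $|\ip{W}{EZ}|\le5\fro{W}\fro{Z}$ for $W\in\Ml{r}$, which gives the upper bound in \eqref{eq:gnorm}. The lower bound follows by pairing \eqref{eq:gE} with $Z$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:sep}]
(i) Let $v=w-\fro{S}^2\ge0$, so that $v+\fro{S-X_0}^2=\delta(x)\le1$. Since $\chi\le1$, \eqref{eq:query} gives
\[
\fro{S-Y}^2\le c\,(w-\fro{Y}^2)=c\,(v+\fro{S-Y}^2).
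\]
As $c\le2/3$, we get $\fro{S-Y}^2\le2v$. Hence $\fro{Y-X_0}\le\sqrt{2v}+\fro{S-X_0}\le\sqrt3$. It follows that $Z=\M-Y$ satisfies $\fro{Z}\le3$, and $\|g\|_{(r)}\le20$ by \eqref{eq:gnorm}.

Since $\ip{S}{Y}=\fro{Y}^2$,
\[
h(x)=\sum_{i\notin\I}\Big(\chi(\rho_i)\|g\T u_i\|^2-2\ip{g\T u_i}{S\T u_i}\Big)+c\,(w-\fro{Y}^2).
\]
The $i$th term of the sum is at least $-\|S\T u_i\|^2/\chi(\rho_i)$, so $h(x)\ge0$ by \eqref{eq:query}.

(ii) Suppose that $x^\star\notin\mathcal H_2$. We construct a subspace $A$ for which \eqref{eq:basic} yields $x^\star\in\mathcal H_1$.

Let $U=P_L(\col\M)$. For an integer $t\ge0$, let $\omega(t)$ be the maximum of $\ip{P_V}{\Gamma}$ over the subspaces $V$ with $U\subset V\subset L$ and $\dim V\le\dim U+t$. By Ky Fan's principle, the increments of $\omega$ are the eigenvalues, in decreasing order and followed by zeros, of the compression of $\Gamma$ to $L\cap U^\perp$. So the piecewise linear extension of $\omega$ is concave, nondecreasing and $\Lambda$-Lipschitz.

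We use twice the following consequence of the spectral theorem: an operator $0\preceq F\preceq I$ is a convex combination of projectors whose ranges lie in $\col F$. First, let $P$ be a projector with range in $U$, and let $F=(I-P)\Psi(I-P)$. If $F'$ is one of the projectors that make up $F$, then $P+F'$ is a projector with range in $U+\col F'$. Hence $\ip{P+F'}{\Gamma}\le\omega(\tr F')$. Concavity of $\omega$ and \eqref{eq:lin} give
\[
\ip{\chi(Q_L)}{\Gamma}+\ip{G}{P-Q_L}\le\ip{P+F}{\Gamma}\le\omega(\tr F)=\omega(\ip{\Psi}{I-P}).
\]
Second, $P_L\Pi P_L$ is a convex combination of such projectors $P$. By concavity again,
\[
\ip{\chi(Q_L)}{\Gamma}+\ip{G}{\Pi-Q}\le\omega(\ip{\Psi}{I-\Pi}).
\]
Because $x^\star\notin\mathcal H_2$, we have $\ip{\Psi}{I-\Pi}\le j+\eta^2k$. The right-hand side is therefore at most $\omega(\lceil j\rceil)+\eta^2k\Lambda=\omega(\lceil j\rceil)+400\eta$.

Let $V$ attain $\omega(\lceil j\rceil)$. Put $\Gamma'=P_Lgg\T P_L-\Gamma\succeq0$ and $q=\lfloor\eta k\rfloor$. Since $\sigma_{q+1}(g)^2\le400/(q+1)\le\Lambda$, the rank of $\Gamma'$ is at most $q$. Define
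\[
A=L^\perp\oplus(V+\col\Gamma').
\]
This subspace contains $\col Y$ and $\col\M$. By \eqref{eq:query}, its dimension is at most $|\I|+k+\lceil j\rceil+q\le r':=\tau k+1+q$. Using $\chi(Q_L)\preceq I$, we obtain
\[
\fro{P_Ag}^2\ge\omega(\lceil j\rceil)+\tr\Gamma'\ge\sum_{i\notin\I}\chi(\rho_i)\|g\T u_i\|^2+\ip{G}{\Pi-Q}-400\eta .
\]
Since $P_AZ=Z$ and $c=1-\bar\beta^2$, it follows that
\[
h(x^\star)\le\fro{P_Ag}^2-2\ip{g}{Z}+c\fro{Z}^2+400\eta=\fro{P_Ag-Z}^2-\bar\beta^2\fro{Z}^2+400\eta .
\]

In both cases of (A1), we have $r\le r'\le2r$ and $2(r'-r)/(r-1)\le4\eta$. So \eqref{eq:basic} and $\fro{Z}\le3$ give $\fro{P_Ag-Z}\le\beta\fro{Z}+14\eta$, whose square is at most $\beta^2\fro{Z}^2+100\eta$. Finally, by $\fro{Z}\ge\theta$ and \eqref{eq:par},
\[
h(x^\star)\le-(\bar\beta^2-\beta^2)\theta^2+500\eta=-500\eta .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pot}]
For a matrix $X$ with $m$ rows, $\|X\|_s\le\|X\|_*\le m^{1/\ell}\|X\|_s\le e\|X\|_s$. The matrix $\M-X_0$ has rank at most $\tau k$ and Frobenius norm at most $1$. So the five terms of $J(x^\star)$ are at most $1$, $\tau$, $1$, $1$ and $1$.

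We use the inequality of Ball, Carlen and Lieb \cite{BCL}: for $1<s\le2$ and matrices $X$, $W$ of the same size,
\[
\tfrac12\big(\|X+W\|_s^2+\|X-W\|_s^2\big)\ge\|X\|_s^2+(s-1)\|W\|_s^2 .
\]
For $x'\in\mathcal C$, let $\Delta Q=Q'-Q$, $\Delta S=S'-S$ and $\Delta\delta=\delta(x')-\delta(x)$. Define $\nu\ge0$ by
\[
\nu^2=\frac{1}{e^2\ell}\Big(\frac{\|\Delta Q\|_*^2}{k^2}+\frac{\|\Delta S\|_*^2}{k}\Big)+\frac{\fro{\Delta Q}^2}{k}+\fro{\Delta S}^2+(\Delta\delta)^2 .
\]
Since $s-1\ge1/\ell$ and $x$ minimizes $J$ on $\mathcal C$,
\[
\tfrac12\big(J(x)+J(x')\big)\ge J\big(\tfrac{x+x'}2\big)+\tfrac14\nu^2\ge J(x)+\tfrac14\nu^2 .
\]
That is, $J(x')\ge J(x)+\nu^2/2$.

Let $x'\in\mathcal H_1$. By Proposition~\ref{prop:sep}(i),
\[
500\eta\le h(x)-h(x')=-\ip{G}{\Delta Q}+2\ip{g+c(Y-X_0)}{\Delta S}-c\,\Delta\delta .
\]
Split $g$ into its best rank-$k$ approximation, of Frobenius norm at most $20$, and a remainder of spectral norm at most $20/\sqrt k$. This gives
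\[
500\eta\le\frac{3200}{\eta}\,\frac{\|\Delta Q\|_*}{k}+40\,\frac{\|\Delta S\|_*}{\sqrt k}+44\fro{\Delta S}+|\Delta\delta|\le\frac{10^4\sqrt\ell}{\eta}\,\nu .
\]
Hence $\nu^2\ge\eta^4/(400\ell)$.

Let $x'\in\mathcal H_2$. We have $\fro{\Psi}^2\le\tr\Psi\le j+k\le2\tau k$. Hence $\nu^2\ge\fro{\Delta Q}^2/k\ge\eta^4/(2\tau)$.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stage}]
The sets $\mathcal C$ are closed and convex, and $J$ is coercive, so the minimizers exist. Each query corresponds to a sequence of at most $T_1$ cuts of the first kind and at most $T_2$ of the second. Such a sequence is determined by the lengths, possibly zero, of its at most $T_2+1$ runs of cuts of the first kind. This gives the bound on the number of queries.

Suppose that every query satisfies $\fro{Y-\M}\ge\theta$. We have $x^\star\in\K_0$. By Proposition~\ref{prop:sep}(ii), a processed entry whose set contains $x^\star$ has a successor $(\mathcal C,t_1,t_2)$ whose set contains $x^\star$. Applying Lemma~\ref{lem:pot} along its branch gives
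\[
\frac{t_1\eta^4}{800\,\ell}+\frac{t_2\eta^4}{4\tau}\le\min_{\mathcal C}J\le J(x^\star)\le\tau+4 .
\]
Hence $t_1\le T_1$ and $t_2\le T_2$, and the successor is processed as well. This produces an infinite branch, which is impossible.

So some query has $\fro{Y-\M}<\theta$, and then $\|\nabla f(Y)\|_{(r)}\le6\theta+\eta$ by \eqref{eq:gnorm}. The returned matrix obeys the same bound on its gradient. By \eqref{eq:gnorm} again, its error is at most $(6\theta+2\eta)/(1-\beta)\le8\theta/(1-\beta)<1/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Choose $C\ge2/\eta$ such that $(T_1+2)^{T_2+1}\le\ell^C$ for all $\ell\ge2$. Let $T=\lceil\log_2(2R/\epsilon)\rceil$, $R_t=2^{-t}R$ and $Y_0=0$.

Suppose that $t<T$ and that $Y_t\in\Ml{(\tau-1)k}$ satisfies $\fro{Y_t-\M}\le R_t$. The function $X\mapsto R_t^{-2}f(R_tX)$ has the $(\beta,r)$-RPD property. Since $R_t>\epsilon/2$, it satisfies (A2) with $\M/R_t$ and $Y_t/R_t$ in place of $\M$ and $X_0$. After scaling back, Lemma~\ref{lem:stage} gives $Y_{t+1}\in\Ml{(\tau-1)k}$ with $\fro{Y_{t+1}-\M}\le R_{t+1}$.

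Let $X$ be a best approximation of $Y_T$ in $\Ml{k}$. Then $\fro{X-\M}\le2\fro{Y_T-\M}\le\epsilon$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $\xi=\min\{1/10,\ (\beta-\beta_\tau)/13,\ \varepsilon_0/10\}$, $r=\tau k+1$ and $\rho=k/n\le1/2$.

\emph{The hidden matrix.} Let $P$ be a uniformly random projector of rank $k$ in $\R^n$. Put
\[
\sigma=(k(1-\rho))^{-1/2},\qquad\M=\sigma P,\qquad z=\M-\sigma\rho I .
\]
Then $\fro{\M}^2=1/(1-\rho)\in[1,2]$, $\fro{z}=1$ and $\mathbb Ez=0$. The singular values of $z$ are $\sigma(1-\rho)$, with multiplicity $k$, and $\sigma\rho$. Therefore $\|z\|_{(r)}^2=1-\mu_k$, where
\[
\mu_k=\frac{k(n-r)}{n(n-k)}\ \longrightarrow\ \frac{1}{\tau(1+\beta_\tau)^2}=\frac{1-\beta_\tau}{1+\beta_\tau}\qquad(k\to\infty).
\]
Here we used $n/k\to\tau(1+\beta_\tau)$ and $\tau-1=\tau\beta_\tau^2$.

\emph{The function.} We have $(1+3\xi)(1-\sqrt2\xi)(1-\xi/\sqrt2)>1$. So there is a $C^\infty$ function $\psi:\R\to\R$ that vanishes on $(-\infty,0]$ and satisfies
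\[
0\le\psi''\le1+3\xi,\qquad\psi'(1-\sqrt2\xi)=(1-\xi/\sqrt2)^{-1}.
\]
With $W=X-\sigma\rho I$, define
\[
\phi(W)=\ip{W}{z}-\xi\sqrt{1+\fro{W}^2},\qquad F(W)=\tfrac12\fro{W}^2-\psi(\phi(W)),\qquad f(X)=(1+\beta_\tau)F(W).
\]
At $W=z$, we have $\phi=1-\sqrt2\xi$ and $\nabla\phi=(1-\xi/\sqrt2)z$. Hence $\nabla f(\M)=0$.

\emph{The RPD property.} The Hessian of $F$ is $I-\psi''(\phi)\,\nabla\phi\otimes\nabla\phi-\psi'(\phi)\nabla^2\phi$. Moreover,
\[
\fro{\nabla\phi-z}\le\xi,\qquad0\preceq-\nabla^2\phi\preceq\frac{\xi}{\sqrt{1+\fro{W}^2}}\,I,\qquad0\le\psi'(\phi)\le(1+3\xi)\fro{W}.
\]
Thus, at every $W$ and for every $Z\in\Ml{r}$ with $\fro{Z}=1$,
\[
\mu_k-6\xi\le1-(1+3\xi)\big(\sqrt{1-\mu_k}+\xi\big)^2\le\ip{Z}{\nabla^2F(W)[Z]}\le1+2\xi .
\]
After multiplication by $1+\beta_\tau$, these values lie in $[1-\beta_\tau-13\xi,\ 1+\beta_\tau+4\xi]$ for large $k$. So $f$ has the $(\beta,r)$-RPD property.

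For the convex version, replace $\psi$ by $(1-5\xi)\psi$. The bounds on the Hessian remain valid. Now $\nabla^2F\succeq0$, because $(1-5\xi)(1+3\xi)(1+\xi)^2\le1$. Also $\nabla F(z)=5\xi z$, so $\fro{\nabla f(\M)}\le10\xi\le\varepsilon_0$. The rest of the proof applies to both versions.

\emph{Queries reveal nothing.} We use concentration on the rotation group \cite[Chapter~5]{Meckes}. There is an absolute constant $c_0>0$ such that, for $n\ge3$ and every function $\Phi$ on $\mathrm{SO}(n)$ that is $K$-Lipschitz in the Frobenius norm,
\[
\mathbb P(\Phi>\mathbb E\Phi+t)\le\exp(-c_0nt^2/K^2)\qquad(t>0)
\]
under the Haar measure. Write $P=OP_0O\T$ with $P_0$ fixed and $O$ Haar distributed. For fixed $W$, the function $O\mapsto\ip{W}{z}$ has mean zero and is $2\sigma\fro{W}$-Lipschitz. Since $\sigma^2\le2/k$ and $n\ge k$,
\begin{equation}\label{eq:conc}
\mathbb P\big(\ip{W}{z}>\xi\fro{W}\big)\le e^{-3c_1k^2},\qquad c_1:=c_0\xi^2/24 .
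\end{equation}
If $\ip{W}{z}\le\xi\fro{W}$, then $\phi(W)<0$. In that case $f$ agrees near $X$ with $f_0(X)=\frac12(1+\beta_\tau)\fro{X-\sigma\rho I}^2$, which does not depend on $P$.

Run the algorithm on $f_0$. Its queries and its output are independent of $P$. By \eqref{eq:conc}, all of them satisfy $\ip{W}{z}\le\xi\fro{W}$, except with probability at most $(e^{c_1k^2}+1)e^{-3c_1k^2}$. This is at most $e^{-c_1k^2}$ for large $k$. Outside the exceptional event, induction on the queries shows that the run on $f$ with the same random choices is identical. Its output satisfies
\[
\fro{X-\M}^2=\fro{W-z}^2\ge\fro{W}^2-2\xi\fro{W}+1\ge1-\xi^2>\tfrac49\fro{\M}^2 .
\]
The stated probability bound therefore holds on average over $P$, and hence for at least one $P$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AS} K.~Axiotis and M.~Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. In \emph{ICML}, 2022.
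\bibitem{BCL} K.~Ball, E.~A. Carlen and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115:463--482, 1994.
\bibitem{BCP} D.~Bertsimas, R.~Cory-Wright and J.~Pauphilet. A new perspective on low-rank optimization. \emph{Math. Program.}, 202, 2023.
\bibitem{CZ} T.~T. Cai and A.~Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 60:122--132, 2014.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{DG} M.~E. Davies and R.~Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. \emph{IEEE Trans. Inform. Theory}, 55:2203--2214, 2009.
\bibitem{DGHG} S.~Dong, B.~Gao, W.~Huang and K.~A. Gallivan. On the analysis of optimization with fixed-rank matrices: a quotient geometric view. arXiv:2203.06765, 2022.
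\bibitem{HLB} W.~Ha, H.~Liu and R.~F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{JTK} P.~Jain, A.~Tewari and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NeurIPS}, 2014.
\bibitem{LMW} H.~Lin, V.~Mirrokni and D.~P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem{MZ} A.~D. McRae and R.~Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
\bibitem{Meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{MAS} B.~Mishra, K.~Adithya Apuroop and R.~Sepulchre. A Riemannian geometry for low-rank matrix completion. arXiv:1211.1550, 2012.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
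\bibitem{RFP} B.~Recht, M.~Fazel and P.~A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.}, 52:471--501, 2010.
\bibitem{TMC} T.~Tong, C.~Ma and Y.~Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{UV} A.~Uschmajew and B.~Vandereycken. On critical points of quadratic low-rank matrix optimization problems. \emph{IMA J. Numer. Anal.}, 40, 2020.
\bibitem{ZBL} H.~Zhang, Y.~Bi and J.~Lavaei. General low-rank matrix optimization: geometric analysis and sharper bounds. In \emph{NeurIPS}, 2021.
\bibitem{Z21} R.~Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, 2021.
\bibitem{Z26} R.~Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.
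\bibitem{ZLTW} Z.~Zhu, Q.~Li, G.~Tang and M.~B. Wakin. Global optimality in low-rank matrix optimization. \emph{IEEE Trans. Signal Process.}, 66, 2018.
\end{thebibliography}

\end{document}
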